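\documentclass[letterpaper, 10 pt, conference, onecolumn]{ieeeconf}

\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}

\newtheorem{defn}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}

\newcommand{\Rd}{\mathbb{R}^d}
\newcommand{\Cd}{\mathbb{C}^d}
\newcommand{\DD}{\mathbb{D}}
\newcommand{\knl}{\mathfrak{K}}
\newcommand{\Pn}{\mathbf{P}_{\Omega_n}}
\newcommand{\eps}{\varepsilon}

\title{\bf Stable Extrapolation by the RKHS Embedding Method from\\
Nondegenerate Chaotic Attractors of Analytic Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Error estimates for the reproducing kernel Hilbert space (RKHS) embedding method usually hold only on the invariant set that carries the data. This paper derives estimates on every compact subset of the state space, for real analytic systems whose data fill a nondegenerate chaotic attractor. The attractor may have arbitrarily large codimension. Nondegeneracy means that it contains the unstable manifold of a hyperbolic periodic orbit whose transverse homoclinic points lie in no local analytic hypersurface of the stable manifold. For a controllable system and a generic unknown function in the Gaussian RKHS, every hyperbolic periodic orbit with a transverse homoclinic orbit has this property. The main theorem is a quantitative form of the statement that such an attractor is not pluripolar. For the Gaussian kernel, it follows that an error of bounded RKHS norm and size $\eps$ on the attractor has size at most $\eps^{1-o(1)}$ on every compact set, and that interpolants converge on every compact set faster than any power of the fill distance. On a closed orbit, or any compact analytic submanifold of positive codimension, no H\"older estimate of this kind holds.
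\end{abstract}

\section{Introduction}
\label{sec:intro}
A model of a nonlinear system is often identified from one long trajectory and then used at states that the trajectory never visited. The stability of an observed motion depends on the vector field near that motion, and transients and coexisting attractors depend on the vector field far away. The data of a dissipative system, however, gather on an attractor $\Omega\subseteq\Rd$ whose dimension can be much smaller than $d$. Models that fit such data well can still have incorrect Lyapunov exponents and statistics \cite{pyc}.

The RKHS embedding method \cite{bobade} estimates the unknown function $f$ in a set of ordinary differential equations by a learning law that evolves in an RKHS $H_X$. Guo, Paruchuri and Kurdila \cite{gpk} bound the error of its finite dimensional approximations by a power of the fill distance when $\Omega$ is a smooth submanifold. Their bound holds on $\Omega$. The convergence results under persistence of excitation in \cite{pgk,gpk23} likewise concern the excited set, and the interpolation estimates in \cite{fw,hrw} concern the manifold. For Sobolev kernels this restriction cannot be removed, since $H_X$ contains bump functions supported away from $\Omega$.

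An analytic kernel, such as the Gaussian, has no such functions in its RKHS. Shumaylov et al.\ \cite{shum} study when a trajectory determines an analytic vector field uniquely. They prove uniqueness for chaotic attractors of Hausdorff dimension greater than $d-1$, and they give a general criterion in terms of semi-invariants. Their stability estimate \cite[Theorem 5.1]{shum} measures the error on the attractor. Uniqueness alone gives no rate of extrapolation. The relevant property is the inequality
\begin{equation}
\label{eq:np}
\|q\|_{C(K)}\leq C^{\deg q}\|q\|_{C(\Omega)}\quad\text{for all polynomials }q,
\end{equation}
where $K$ is a ball. It holds exactly when $\Omega$ is not pluripolar in $\Cd$ \cite{klimek}. Inequalities of this type, and their analogues for analytic functions, are known for domains \cite{rz} and for sets of dimension greater than $d-1$ \cite{bb,yomdin,lm}. No smaller dimension suffices by itself, because a hypersurface is pluripolar. Thinner sets that satisfy Eq.~\ref{eq:np} are known from special constructions \cite{df} and from the global algebraic structure of polynomial maps \cite{bs}. We are not aware of such a result for thin attractors of general analytic systems.

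This paper proves Eq.~\ref{eq:np}, and a sampled version of it, for every nondegenerate chaotic attractor of a real analytic vector field (Definition~\ref{def:nondeg}). No lower bound on the dimension of $\Omega$ is imposed, and $\Omega$ need not be uniformly hyperbolic. The hypothesis involves a single periodic orbit and its transverse homoclinic orbits. For controllable systems of the form studied in \cite{gpk}, with $f$ generic in the Gaussian RKHS, it holds for every attracting set that contains a hyperbolic periodic orbit with a transverse homoclinic orbit. For the Gaussian kernel, the main consequence is that
\begin{equation*}
\|u\|_{H_X}\leq1,\quad \|u\|_{C(\Omega)}\leq\eps\quad\Longrightarrow\quad
\|u\|_{C^j(K)}\leq\eps^{1-C/\log\log(1/\eps)}
\end{equation*}
for every ball $K$, every $j$ and all small $\eps$. We also obtain rates on $K$ in terms of the fill distance, the number of centers and, under a filling condition on the trajectory, the running time of the estimator. The results apply to attractors of dimension three in $\Rd$ for every $d\geq7$.

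The proof repeatedly halves the doubling index of a holomorphic function by passing to a smaller region. Induction on the doubling index is taken from the work of Logunov and Malinnikova \cite{lm}, where the regions are cubes and are found by counting. Here the regions are supplied by the inclination lemma, and a suitable one is selected by means of Siu's theorem on Lelong numbers \cite{siu}.

\subsection{Notations}
We write $X=\Rd$, and $K$ denotes a closed ball in $\Rd$ that contains $\Omega$. The supremum norm on a set $S$ is $\|\cdot\|_{C(S)}$, and $|\cdot|$ is the Euclidean norm. A holomorphic map is called real if it maps real points to real points. The positive constants $c$ and $C$ may change from line to line. They may depend on the system and on the fixed sets and orders of differentiation in a statement.

\section{Problem Setup}
\label{sec:setup}
\subsection{The Gaussian Reproducing Kernel Hilbert Space}
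Let $\knl(x,y)=e^{-|x-y|^2/2}$ and $\knl_x=\knl(x,\cdot)$. Other length scales are obtained by rescaling the state. The RKHS $H_X$ consists of the functions
\begin{equation*}
u(x)=\knl_0(x)\sum_{\alpha}u_\alpha x^\alpha,\qquad \|u\|_{H_X}^2=\sum_\alpha \alpha!\,u_\alpha^2<\infty,
\end{equation*}
see \cite{shs}. It contains $\knl_0q$ for every real polynomial $q$, so it is dense in $C^r(K)$ for each $r$. Let $q_\ell$ be the part of the series of degree at most $\ell\geq1$. At $z\in\Cd$, the Cauchy--Schwarz inequality bounds the rest of the series by $\|u\|_{H_X}(\sum_{i>\ell}|z|^{2i}/i!)^{1/2}$. Cauchy's estimates then give
\begin{equation}
\label{eq:tail}
\|u-\knl_0q_\ell\|_{C^j(K)}\leq C^\ell\ell^{-\ell/2}\|u\|_{H_X}.
\end{equation}
We also use the classical Bernstein--Walsh inequality for a ball. If $U\subseteq\Cd$ is bounded and $\deg q\leq\ell$, then
\begin{equation}
\label{eq:bw}
\|q\|_{C(U)}\leq C^\ell\|q\|_{C(K)}.
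\end{equation}
By Cauchy's estimates, the same bound holds for $\|q\|_{C^j(K)}$ and for the coefficients of $q$.

For a set $\Omega_n$ of $n$ centers, $\Pn$ is the orthogonal projection onto $\text{span}\{\knl_x:x\in\Omega_n\}$. The function $u-\Pn u$ vanishes on $\Omega_n$, and its norm is at most $\|u\|_{H_X}$. The fill distance of a nonempty set $S\subseteq K$ is
\begin{equation*}
h_{S,\Omega}=\sup_{x\in\Omega}\inf_{y\in S}|x-y|.
\end{equation*}
We do not require $S\subseteq\Omega$, so the samples may come from a trajectory that only approaches $\Omega$.

\subsection{RKHS Embedded Estimator}
As in \cite{gpk}, the uncertain system is
\begin{equation}
\label{eq:plant}
\dot x(t)=Ax(t)+Bf(x(t)),
\end{equation}
with $A\in\mathbb{R}^{d\times d}$ Hurwitz, $0\neq B\in\Rd$ and $f\in H_X$. Every positive orbit is bounded, because $f$ is bounded. Let $A^TP+PA=-Q$ with $Q$ positive definite, let $\gamma>0$, and write $\tilde x=x-\hat x$. The estimator is
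\begin{equation}
\label{eq:est}
\dot{\hat x}=A\hat x+B\,\hat f(t)(x(t)),\qquad
\dot{\hat f}=\gamma\,(B^TP\tilde x)\,\mathbf{P}\knl_{x(t)},
\end{equation}
with $\hat x(0)=x(0)$ and $\hat f(0)=0$. The choice $\mathbf{P}=I$ gives the infinite dimensional estimator, and $\mathbf{P}=\Pn$ gives its finite dimensional approximation.

\subsection{Chaotic Attractors}
Let $\phi^t$ be the flow of a real analytic vector field $F$ on $\Rd$, not necessarily of the form in Eq.~\ref{eq:plant}. Let $\Gamma$ be a hyperbolic periodic orbit, $\Sigma$ a hyperplane transverse to $\Gamma$ at $p$, and $\Pi$ the return map to $\Sigma$ near $p$. The local stable and unstable manifolds $W^s,W^u\subseteq\Sigma$ of $p$ are real analytic, and we set $d_s=\dim W^s$. Let $Z\subseteq W^s\setminus\{p\}$ be the set of points whose orbits are transverse homoclinic orbits of $\Gamma$. Then $\Pi(Z)\subseteq Z$.

\begin{defn}
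\label{def:nondeg}
The orbit $\Gamma$ is \emph{nondegenerate} if $Z\neq\emptyset$ and every germ at $p$ of a real analytic function on $W^s$ that vanishes on $Z$ is zero. A compact invariant set $\Omega$ is a \emph{nondegenerate chaotic attractor} if it contains the unstable manifold of a nondegenerate periodic orbit.
\end{defn}

The definition does not depend on $p$ or $\Sigma$. An attracting set contains the unstable manifold of each of its hyperbolic periodic orbits, and this is the only consequence of attraction that we need. If $d_s=1$, then $Z\neq\emptyset$ already implies nondegeneracy, since $Z$ accumulates at $p$. Larger values of $d_s$ are treated in Section~\ref{sec:generic}.

We use the inclination lemma \cite[Ch.~2]{pdm} in the following form. Suppose that a local diffeomorphism has a hyperbolic fixed point whose local stable and unstable manifolds are the axes of a small product neighborhood. Take a disc of the stable dimension that meets the unstable axis transversally. Iterate it backward, and at each step keep the component in the neighborhood that contains the iterated point of intersection. The resulting discs are eventually graphs over the whole stable axis, and they converge to that axis in $C^1$. The convergence is uniform for initial discs that are $C^1$ close to a given one.

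\subsection{Plurisubharmonic Functions}
Let
\begin{equation*}
\DD=\{(\xi,\eta)\in\mathbb{C}^{d_s}\times\mathbb{C}^{d-d_s}:|\xi|<1,\ |\eta|<1\}.
\end{equation*}
If $w\not\equiv0$ is holomorphic on $\DD$, then $\log|w|$ is plurisubharmonic (psh). We need three known facts about psh functions. The first two can be found in \cite{hormander}, and the third is Siu's theorem \cite{siu}.

\begin{thm}
\label{th:psh}
Let $v\not\equiv-\infty$ be psh on $\DD$, and put $M_v(y,r)=\sup_{y+r\DD}v$.
\begin{enumerate}
\item[(i)] $M_v(y,r)$ is a convex function of $\log r$.
\item[(ii)] The family $\mathcal{F}$ of psh functions $v\leq0$ on $\DD$ whose maximum on $\frac12\overline{\DD}$ is at least $-1$ is compact in $L^1_{\rm loc}(\DD)$.
\item[(iii)] Let $\nu(v,y)=\lim_{r\to0}M_v(y,r)/\log r$ be the Lelong number. For each $\delta>0$, the set $\{y:\nu(v,y)\geq\delta\}$ is a proper complex analytic subset of $\DD$.
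\end{enumerate}
\end{thm}

Let $U\supseteq K$ be open and connected in $\Cd$, and let $V\subseteq U$ be open and nonempty. Applying (i) along chains of balls gives the standard estimate
\begin{equation}
\label{eq:chain}
\|u\|_{C(K)}\leq\|u\|_{C(V)}^{\theta_0}
\end{equation}
for all holomorphic $u$ with $|u|\leq1$ on $U$, where $\theta_0\in(0,1]$ depends only on $K$, $V$ and $U$.

Finally, suppose that $G:\DD\to\DD$ is holomorphic and $|\det DG|\geq a>0$ on $\DD$. Cauchy's estimates bound $DG$ on $\frac12\DD$, so $\|(DG)^{-1}\|\leq C/a$ there by Cramer's rule. Lifting the segments that start at $G(0)$ shows that
\begin{equation}
\label{eq:inner}
G(\tfrac12\DD)\supseteq G(0)+c_d\,a\,\DD,
\end{equation}
where $c_d>0$ depends only on $d$.

\section{Main Results}
\label{sec:main}
\subsection{Renormalization near a Homoclinic Orbit}
\label{sec:renorm}
The first lemma produces a finite set of test points, near one of which any given $v\in\mathcal{F}$ has only a weak singularity.

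\begin{lemma}
\label{lm:test}
Let $\delta>0$, and let $Y\subseteq\frac18\DD$ be contained in no proper analytic subset of $\DD$. There are a finite set $Y'\subseteq Y$ and $r_0\in(0,\frac1{16}]$ with the following property. For each $v\in\mathcal{F}$ there is $y\in Y'$ such that
\begin{equation*}
M_v(y',r)\geq\delta\log r\quad\text{for all }y'\in y+r_0\DD\text{ and }0<r\leq r_0.
\end{equation*}
\end{lemma}
\begin{proof}
Let $v\in\mathcal{F}$. By Theorem~\ref{th:psh}(iii), some $y\in Y$ has $\nu(v,y)<\delta/4$. Hence there is $\varrho\leq1/16$ with
\begin{equation}
\label{eq:open}
M_v(y,\varrho)>\tfrac{\delta}{4}\log\varrho.
\end{equation}
By the submean inequality, the mean of $v$ over some small ball in $y+\varrho\DD$ also exceeds $\frac\delta4\log\varrho$. Thus Eq.~\ref{eq:open} persists on an $L^1_{\rm loc}$ neighborhood of $v$. By compactness, finitely many pairs $(y,\varrho)$ serve all of $\mathcal{F}$. Let $Y'$ consist of their points, and let $r_0$ be the least of their radii.

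Suppose that $(y,\varrho)$ serves $v$ and that $y'\in y+r_0\DD$. Then $M_v(y',2\varrho)\geq\frac\delta4\log\varrho$ and $M_v(y',\frac12)\leq0$. Convexity gives, for $r\leq r_0$,
\begin{equation*}
M_v(y',r)\geq\frac{\log 2r}{\log4\varrho}\,M_v(y',2\varrho)\geq\frac\delta4\,\frac{\log\varrho}{\log4\varrho}\,\log2r\geq\delta\log r,
\end{equation*}
because $\log\varrho/\log4\varrho\leq2$.
\end{proof}

Now let $\Omega$ be a nondegenerate chaotic attractor, with periodic orbit $\Gamma$. Near $p$ we use the analytic flow box coordinates $(x,s)\mapsto\phi^s(x)$, where $x\in\Sigma$. By invariance, $(x,s)$ represents a point of $\Omega$ exactly when $x\in\Omega$. The map
\begin{equation*}
\Phi(x,s)=(\Pi^{m}x,\,2s)
\end{equation*}
therefore preserves $\Omega$ for every $m\geq1$, and the factor $2$ makes its fixed point hyperbolic. Choose analytic coordinates $(\xi,\eta)$ in which its stable manifold is $\{\eta=0\}$ and its unstable manifold is $\{\xi=0\}$. Let $E$ be the set of real points $(\xi,\eta)$ that represent points of $\Omega$. Then
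\begin{equation}
\label{eq:axis}
\text{every real point of }\{\xi=0\}\text{ belongs to }E.
\end{equation}
We fix a large $m$ and then magnify the coordinates. In this way we may assume that the coordinate chart, $\Phi$ and $\Phi^{-1}$ extend to biholomorphic maps on $2\DD$, that the inclination lemma applies to $\Phi$ in $\DD$, and that the $\xi$-component of $\Phi$ has norm at most $1/8$ on $\DD$.

We identify $z\in Z$ with its $\xi$-coordinate. The backward orbit of $z$ meets $W^u$ arbitrarily close to $p$. Take the holonomy map of $\Sigma$ along this orbit, and let it act as the identity on $s$. This gives a real biholomorphic germ $\Theta_z$ that preserves $E$ and sends a point of $\{\xi=0\}\cap\frac12\DD$ to $(z,0)$. Since the homoclinic orbit is transverse, $\Theta_z^{-1}\{\eta=0\}$ is transverse to $\{\xi=0\}$. Put
\begin{equation*}
Y=\{(z,\eta):z\in Z,\ \eta\text{ real}\}\cap\tfrac18\DD.
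\end{equation*}
This set accumulates at $0$. A holomorphic germ at $0$ that vanishes on $Y$ vanishes for each fixed small real $\eta$, by nondegeneracy, and is therefore zero. So $Y$ satisfies the hypothesis of Lemma~\ref{lm:test}.

For $0<\eps\leq1/2$, an \emph{$\eps$-cell} is a map $\Psi:\DD\to\DD$ of the form
\begin{equation*}
\Psi(\xi,\eta)=(\xi,\,g(\xi)+\sigma\eta),
\end{equation*}
where $0<\sigma\leq\eps$ and $g$ is a real holomorphic map on $\{|\xi|<1\}$ with $|g|\leq\eps$ and $\|Dg\|\leq\eps$. Its image is a neighborhood of thickness $\sigma$ of the graph of $g$. We write $E_\Psi=\Psi^{-1}(E)$. By Eq.~\ref{eq:axis}, $0\in E_\Psi$. Since $\|Dg\|\leq1$, we also have
\begin{equation}
\label{eq:collar}
\Psi(\tfrac14\DD)+\tfrac{\sigma}{8}\DD\subseteq\Psi(\tfrac12\DD).
\end{equation}

The next lemma places a nested chain of images of cells near each test point. It is essential that the rate $\rho$ does not depend on the test points.

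\begin{lemma}
\label{lm:cells}
There is $\rho\in(0,1)$, depending only on $\Phi$, with the following property. For every finite $Y'\subseteq Y$ and $r_0>0$ there are $\eps,a\in(0,\frac12]$ such that, for every $\eps$-cell $\Psi$ and every $y\in Y'$, there exist a point $y'\in y+r_0\DD$, $\eps$-cells $\Psi_j$ and holomorphic maps $G_j:\DD\to\frac12\DD$, $j\geq0$, that satisfy
\begin{enumerate}
\item[(a)] $G_j(0)=y'$ and $G_j(E_{\Psi_j})\subseteq E_\Psi$,
\item[(b)] $G_{j+1}(\DD)\subseteq G_j(\frac12\DD)$,
\item[(c)] $|\det DG_j|\geq a\rho^j$ on $\DD$.
\end{enumerate}
\end{lemma}
\begin{proof}
The construction works for all small $\eps$, so it suffices to treat one point $y=(z,\eta_0)$. Choose $r_1\leq1/8$ so small that $\Theta_z^{-1}$ is defined near the closed disc $\Delta_0=\{|\xi-z|\leq r_1,\ \eta=0\}$, maps it into $\DD$, and sends only its center to $\{\xi=0\}$. Let $\Psi$ be an $\eps$-cell of thickness $\sigma$, and set
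\begin{equation*}
\Delta=\{\Psi(\xi,\eta_0):|\xi-z|<r_1\}\subseteq\Psi(\tfrac14\DD).
\end{equation*}
This disc is within $O(\eps)$ of $\Delta_0$ in $C^1$. For small $\eps$, the disc $\Theta_z^{-1}\Delta$ therefore meets $\{\xi=0\}$ transversally at exactly one point $b=\Theta_z^{-1}\Psi(y')$, and $y'\in y+r_0\DD$. The point $b$ is real, by uniqueness and complex conjugation. Fix such an $\eps$.

Apply the inclination lemma to $\Phi$, viewed as a real diffeomorphism in dimension $2d$. There is $i_0$, independent of $\Psi$, such that for each $j\geq0$ the $(i_0+j)$th backward iterate of $\Theta_z^{-1}\Delta$ in $\DD$ is the graph of a map $g_j$ over $\{|\xi|<1\}$ with $|g_j|\leq\eps$ and $\|Dg_j\|\leq\eps$. The graph is a complex submanifold invariant under conjugation, so $g_j$ is real holomorphic. It passes through $\Phi^{-i_0-j}b$. Moreover, $\Phi$ maps the graph of $g_{j+1}$ into the part of the graph of $g_j$ over $\{|\xi|\leq1/8\}$, and $\Xi=\Theta_z\circ\Phi^{i_0}$ maps the graph of $g_0$ into $\Delta$.

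The map $\Xi$ is holomorphic on a neighborhood of the graph of $g_0$. The size of this neighborhood, an upper bound for $\|D\Xi\|$ on it and a positive lower bound for $|\det D\Xi|$ on it can all be taken independent of $\Psi$. Let $L\geq1$ be a Lipschitz constant of $\Phi$ on $\DD$, in the norm whose unit ball is $\DD$. Define $\Psi_j$ to be the cell with graph $g_j$ and thickness
\begin{equation*}
\sigma_j=c_1(8L)^{-j}\sigma.
\end{equation*}
If $c_1\leq1$ is a sufficiently small constant, independent of $\Psi$, then Eq.~\ref{eq:collar} gives
\begin{equation*}
\Xi\Psi_0(\DD)\subseteq\Psi(\tfrac12\DD),\qquad \Phi\Psi_{j+1}(\DD)\subseteq\Psi_j(\tfrac12\DD).
\end{equation*}
Hence $G_j=\Psi^{-1}\circ\Xi\circ\Phi^j\circ\Psi_j$ is a holomorphic map of $\DD$ into $\frac12\DD$, and (b) holds. Property (a) holds because $\Psi_j(0)=\Phi^{-i_0-j}b$ and because $\Phi$ and $\Theta_z$ preserve $E$. A cell of thickness $\sigma$ has constant Jacobian determinant $\sigma^{d-d_s}$. Therefore
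\begin{equation*}
|\det DG_j|\geq c\,(\sigma_j/\sigma)^{d-d_s}\big(\inf\nolimits_{\DD}|\det D\Phi|\big)^j.
\end{equation*}
This is (c), with $\rho=\min\{\frac12,(8L)^{d_s-d}\inf_{\DD}|\det D\Phi|\}$.
\end{proof}

\subsection{Propagation of Smallness from the Attractor}
We can now prove the main theorem. If a bounded holomorphic function has size $e^{-N}$ somewhere in $K$, then it has size at least $e^{-CN}$ on a ball that is centered on the attractor and is only polynomially small in $N$.

\begin{thm}
\label{th:main}
Let $\Omega$ be a nondegenerate chaotic attractor of a real analytic vector field on $\Rd$, and let $U\subseteq\Cd$ be a bounded, connected, open set that contains $K$. There are $c,C,\beta>0$ with the following property. If $N\geq1$, $u$ is holomorphic on $U$, $|u|\leq1$ and $\|u\|_{C(K)}\geq e^{-N}$, then there is $x\in\Omega$ such that
\begin{equation*}
|u(x')|\geq e^{-CN}\quad\text{whenever }|x'-x|\leq cN^{-\beta}.
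\end{equation*}
\end{thm}
\begin{proof}
Choose the coordinates of Section~\ref{sec:renorm} so that the chart maps $2\DD$ into $U$. The constants are fixed in the following order. Take $\rho$ from Lemma~\ref{lm:cells} and put $\delta=1/(4\log(1/\rho))$. Take $Y'$ and $r_0$ from Lemma~\ref{lm:test}, and then $\eps$ and $a$ from Lemma~\ref{lm:cells}. Finally, fix an integer $J\geq1$ with $\rho^J\leq\min\{c_da,r_0\}$.

The doubling index of a bounded holomorphic function $w\not\equiv0$ on $\DD$ is
\begin{equation*}
\mathcal{N}(w)=\log\big(\|w\|_{C(\DD)}/\|w\|_{C(\frac12\DD)}\big).
\end{equation*}

\emph{Step 1: halving the index.} Let $\Psi$ be an $\eps$-cell, and suppose that $\mathcal{N}(w)\leq N'$ with $N'>0$. The function $v=\log(|w|/\|w\|_{C(\DD)})/N'$ belongs to $\mathcal{F}$. Select $y\in Y'$ for $v$ by Lemma~\ref{lm:test}, and take $y'$, $\Psi_j$ and $G_j$ from Lemma~\ref{lm:cells}. By Eq.~\ref{eq:inner}, $G_J(\frac12\DD)$ contains $y'+\rho^{2J}\DD$. Let $s_j$ and $s_j'$ be the suprema of $v$ on $G_j(\DD)$ and $G_j(\frac12\DD)$. The nesting property and Lemma~\ref{lm:test} give
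\begin{equation*}
0\geq s_0\geq s_0'\geq s_1\geq\dots\geq s_J\geq s_J'\geq\delta\log\rho^{2J}=-J/2.
\end{equation*}
Hence $s_j-s_j'\leq1/2$ for some $j\leq J$. For this $j$,
\begin{equation}
\label{eq:halve}
\mathcal{N}(w\circ G_j)\leq N'/2,\qquad\|w\circ G_j\|_{C(\DD)}\geq e^{-JN'/2}\|w\|_{C(\DD)}.
\end{equation}
The step can be repeated with $(\Psi_j,w\circ G_j,N'/2)$ in place of $(\Psi,w,N')$.

\emph{Step 2: functions of small index.} There is $n_0\in(0,1)$ such that $\mathcal{N}(w)\leq n_0$ implies $|w|\geq\frac12\|w\|_{C(\DD)}$ on $\frac12\DD$. Indeed, take any sequence of functions of norm one whose indices tend to zero. By Montel's theorem and the maximum principle, a subsequence converges locally uniformly to a constant of modulus one.

\emph{Step 3: iteration.} Start with the cell $\Psi_*(\xi,\eta)=(\xi,\eps\eta)$, and let $w$ be $u$ composed with the chart and with $\Psi_*$. By Eq.~\ref{eq:chain}, $\|w\|_{C(\frac12\DD)}\geq e^{-N_0}$, where $N_0=N/\theta_0$. Since $|w|\leq1$, it follows that $\mathcal{N}(w)\leq N_0$.

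Apply Step 1 a total of $k=\lceil\log_2(N_0/n_0)\rceil$ times, and let $G:\DD\to\frac12\DD$ be the composition of the selected maps. The losses in Eq.~\ref{eq:halve} form a geometric series, so
\begin{equation*}
\mathcal{N}(w\circ G)\leq n_0,\qquad\|w\circ G\|_{C(\DD)}\geq e^{-(J+1)N_0}.
\end{equation*}
By Step 2, $|w|\geq\frac12e^{-(J+1)N_0}$ on $G(\frac12\DD)$. The center of the last cell lies in $E$, so property (a) gives $G(0)\in E_{\Psi_*}$. Property (c) gives
\begin{equation*}
|\det DG|\geq(a\rho^J)^k\geq cN^{-\beta},\qquad\beta=-\log_2(a\rho^J).
\end{equation*}
By Eq.~\ref{eq:inner}, $G(\frac12\DD)$ contains a ball of radius $cN^{-\beta}$ about $G(0)$. Applying $\Psi_*$ and the chart, which are fixed biholomorphic maps, completes the proof.
\end{proof}

\begin{cor}
\label{cor:sampling}
Under the hypotheses of Theorem~\ref{th:main}, there are $\theta,c,C>0$ such that the following hold for every nonempty $S\subseteq K$, with $h=h_{S,\Omega}$.
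\begin{enumerate}
\item[(i)] If $u$ is holomorphic on $U$ and $|u|\leq1$, then
\begin{equation*}
\|u\|_{C(K)}\leq C\|u\|_{C(S)}^{\theta}+C\exp(-ch^{-1/\beta}),
\end{equation*}
where the last term is zero when $h=0$.
\item[(ii)] If $\ell\geq1$ and $h\leq c\ell^{-\beta}$, then every polynomial $q$ of degree at most $\ell$ satisfies
\begin{equation}
\label{eq:poly}
\|q\|_{C(K)}\leq C^\ell\|q\|_{C(S)}.
\end{equation}
\end{enumerate}
In particular, $\Omega$ satisfies Eq.~\ref{eq:np} and is not pluripolar.
\end{cor}
\begin{proof}
For (i), assume $u\not\equiv0$ and let $N=1-\log\|u\|_{C(K)}$. If $h<cN^{-\beta}$, the ball in Theorem~\ref{th:main} contains a point of $S$, so $\|u\|_{C(S)}\geq e^{-CN}$. Otherwise $N\geq(c/h)^{1/\beta}$. Each alternative gives the bound. For (ii), apply Theorem~\ref{th:main} to $q/\|q\|_{C(U)}$. Eq.~\ref{eq:bw} permits the choice $N=C\ell$.
\end{proof}

Part (i) applies to any kernel whose unit ball extends to a uniformly bounded family of holomorphic functions near $K$. For the Gaussian kernel, the exponent can be taken arbitrarily close to one.

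\subsection{Error Estimates over the State Space}
\begin{thm}
\label{th:gauss}
Let $\Omega$ be a nondegenerate chaotic attractor of a real analytic vector field, let $H_X$ be the Gaussian RKHS, and fix $K$ and $j\geq0$. In (i)--(iii), the bounds hold for all $u$ with $\|u\|_{H_X}\leq1$.
\begin{enumerate}
\item[(i)] If $\|u\|_{C(\Omega)}\leq\eps$ and $\eps>0$ is small enough, then
\begin{equation*}
\|u\|_{C^j(K)}\leq\eps^{1-C/\log\log(1/\eps)}.
\end{equation*}
\item[(ii)] If $\Omega_n\subseteq K$ and $h=h_{\Omega_n,\Omega}$ is small enough, then
\begin{equation*}
\|u-\Pn u\|_{C^j(K)}\leq\exp\big(-c\,h^{-1/\beta}\log(1/h)\big).
\end{equation*}
\item[(iii)] Let $n>d$ and $R_n=\frac{1}{2d}(d!\,n)^{1/d}\log n$. Every dense subset of $\Omega$ contains a set $\Omega_n$ of $n$ centers, independent of $u$, with
\begin{equation*}
\|u-\Pn u\|_{C^j(K)}\leq\exp(-R_n+Cn^{1/d}).
\end{equation*}
\item[(iv)] For any $n>d$ linear functionals on $H_X$, some $u$ of norm one is annihilated by all of them and satisfies
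\begin{equation*}
\|u\|_{C(\Omega)}\geq\exp(-R_n-Cn^{1/d}).
\end{equation*}
\end{enumerate}
\end{thm}
\begin{proof}
Suppose that $S\subseteq K$ satisfies Eq.~\ref{eq:poly} in degree $\ell$. Since $\knl_0$ is bounded below on $K$, Eq.~\ref{eq:tail} gives $\|q_\ell\|_{C(S)}\leq C\|u\|_{C(S)}+C^\ell\ell^{-\ell/2}\|u\|_{H_X}$. Combining this with Eqs.~\ref{eq:poly}, \ref{eq:bw} and \ref{eq:tail} yields
\begin{equation}
\label{eq:master}
\|u\|_{C^j(K)}\leq C^\ell\big(\|u\|_{C(S)}+\ell^{-\ell/2}\|u\|_{H_X}\big).
\end{equation}
For (i), take $S=\Omega$ and $\ell=\lceil3\log(1/\eps)/\log\log(1/\eps)\rceil$, so that $\ell^{-\ell/2}\leq\eps$. For (ii), apply Eq.~\ref{eq:master} to $u-\Pn u$ with $S=\Omega_n$ and $\ell=\lfloor(c/h)^{1/\beta}\rfloor$.

For (iii) and (iv), let $\ell$ be the largest integer with $D_\ell=\binom{\ell+d}{d}\leq n$. Then $\ell=(d!\,n)^{1/d}+O(1)$, and
\begin{equation*}
\tfrac12\ell\log\ell=R_n+O(n^{1/d}).
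\end{equation*}
No nonzero polynomial vanishes on $\Omega$, so the Vandermonde determinant in degree $\ell$ is not identically zero on $\Omega^{D_\ell}$. Choose $D_\ell$ points of the dense subset at which its modulus is at least half of its maximum. By Cramer's rule, their Lagrange polynomials are bounded by $2$ on $\Omega$. Add arbitrary points of the dense subset to form $\Omega_n$. Then $\|q\|_{C(\Omega)}\leq2D_\ell\|q\|_{C(\Omega_n)}$ whenever $\deg q\leq\ell$. Together with Eq.~\ref{eq:np}, this gives Eq.~\ref{eq:poly} for $S=\Omega_n$, and (iii) follows from Eq.~\ref{eq:master}.

Since $D_{\ell+1}>n$, the functionals in (iv) annihilate some $u=\knl_0q$ of norm one with $\deg q\leq\ell+1$. The bound on the coefficients of $q$ and Eq.~\ref{eq:np} give
\begin{equation*}
1=\sum_{|\alpha|\leq\ell+1}\alpha!\,u_\alpha^2\leq C^\ell\ell^\ell\|q\|_{C(K)}^2\leq C^\ell\ell^\ell\|u\|_{C(\Omega)}^2,
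\end{equation*}
which is (iv).
\end{proof}

Parts (iii) and (iv) concern worst-case approximation of the unit ball of $H_X$, with $\Omega$ held fixed. In this sense, well chosen samples on the attractor attain the same leading exponent $R_n$ as the best linear measurements taken anywhere in the state space. They also show that a small dimension of $\Omega$ does not improve this exponent, even when the error is measured only on $\Omega$.

Part (i) remains true with the norm of $L^2(\mu)$ in place of that of $C(\Omega)$, provided that $\mu$ is a probability measure on $\Omega$ that gives mass at least $cr^C$ to each ball of radius $r\leq1$ centered in $\Omega$. To see this, integrate over the ball in Theorem~\ref{th:main} to obtain $\|q\|_{C(K)}\leq C^\ell\|q\|_{L^2(\mu)}$, and repeat the proof.

The next corollary treats the estimator itself.

\begin{cor}
\label{cor:estimator}
Suppose that Eq.~\ref{eq:plant} has a nondegenerate chaotic attractor $\Omega$, and let $K$ contain $\Omega$ and the trajectory $x(t)$, $t\geq0$. Fix $j\geq0$ and $0<\eps<1/4$. Let $T$ be large enough, and suppose that $\|f-\mathbf{P}f\|_{C(K)}\leq T^{-1/2}$. Then for all $t\in[T,2T]$ outside a set of measure $CT^{1-\eps}$, the following holds. If the segment $x([t,t+T^\eps])$ has fill distance at most $(\log T)^{-\beta}$, then
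\begin{equation*}
\|f-\hat f(t)\|_{C^j(K)}\leq T^{-1/2+2\eps}.
\end{equation*}
\end{cor}
\begin{proof}
Let $V=\tilde x^TP\tilde x+\gamma^{-1}\|\mathbf{P}f-\hat f\|_{H_X}^2$. Eqs.~\ref{eq:plant} and \ref{eq:est} give
\begin{equation*}
\dot V=-\tilde x^TQ\tilde x+2\tilde x^TPB\,(f-\mathbf{P}f)(x(t))\leq-c|\tilde x|^2+C/T.
\end{equation*}
Hence $\|f-\hat f(t)\|_{H_X}\leq C$ on $[0,3T]$ and $\int_0^{3T}|\tilde x|^2dt\leq C$, with constants independent of $T$ and $\mathbf{P}$. Put $I_t=[t-1,t+T^\eps+1]$ and $b(t)=\|\tilde x\|_{L^2(I_t)}$. Then $\int_T^{2T}b(t)^2dt\leq CT^\eps$, so $b(t)\leq T^{\eps-1/2}$ outside a set of measure $CT^{1-\eps}$.

Fix such a $t$, and let $u=f-\hat f(t)$ and $y(s)=u(x(s))$. The learning law gives $\|\hat f(s)-\hat f(t)\|_{H_X}\leq CT^{\eps/2}b(t)$ on $I_t$. Therefore
\begin{equation*}
By=\dot{\tilde x}-A\tilde x+O(T^{\eps/2}b(t))\quad\text{on }I_t.
\end{equation*}
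Each derivative of $y$ is bounded by a constant. Fix an integer $m\geq3/(2\eps)$ and a function $\chi\in C_0^\infty(-1,1)$ with integral one and vanishing moments of orders $1,\dots,m-1$. Convolve the last equation with $\tau^{-1}\chi(\cdot/\tau)$, where $\tau=T^{-\eps/3}$, and integrate the term $\dot{\tilde x}$ by parts. On $[t,t+T^\eps]$ we obtain
\begin{equation*}
|y|\leq C\big(\tau^m+\tau^{-3/2}b(t)+T^{\eps/2}b(t)\big)\leq CT^{-1/2+3\eps/2}.
\end{equation*}
Now take $S=x([t,t+T^\eps])$ and $\ell=\lceil2\log T/\log\log T\rceil$. For large $T$ we have $h_{S,\Omega}\leq c\ell^{-\beta}$ and $\ell^{-\ell/2}\leq T^{-1/2}$, while $C^\ell=T^{o(1)}$. The bound follows from Eq.~\ref{eq:master}.
\end{proof}

The condition on $\mathbf{P}$ is automatic for $\mathbf{P}=I$. By Theorem~\ref{th:gauss}(iii), it can also be met with at most $(\log T)^d$ centers on the attractor. The filling condition asks a segment of length $T^\eps$ to resolve $\Omega$ only to a power of $1/\log T$.

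\subsection{Genericity of the Nondegeneracy Condition}
\label{sec:generic}
We first give a sufficient condition that involves one homoclinic orbit. Let $\lambda_1,\dots,\lambda_{d_s}$ be the stable eigenvalues of $D\Pi(p)$. Call them \emph{nonresonant} if they are simple and $\lambda_i\neq\lambda^\alpha$ for all multi-indices with $|\alpha|\geq2$. In this case Poincar\'e's linearization theorem \cite{arnold} provides holomorphic coordinates $\zeta_i$ on the complexification of $W^s$, with $\zeta_i\circ\Pi=\lambda_i\zeta_i$. Call the eigenvalues \emph{independent} if $\lambda^m\neq1$ for all $m\in\mathbb{Z}^{d_s}\setminus\{0\}$. Independent eigenvalues are nonresonant.

\begin{lemma}
\label{lm:criterion}
If the stable eigenvalues are independent and some $z\in Z$ has $\zeta_i(z)\neq0$ for every $i$, then $\Gamma$ is nondegenerate.
\end{lemma}
\begin{proof}
Suppose that a nonzero germ $\sum c_\alpha\zeta^\alpha$ vanishes on $Z$. Then $\sum c_\alpha\zeta(z)^\alpha(\lambda^\alpha)^n=0$ for all large $n$, with absolute convergence. Choose $\alpha_0$ with $c_{\alpha_0}\neq0$ and $|\lambda^{\alpha_0}|$ maximal. Divide by $(\lambda^{\alpha_0})^n$ and take Ces\`aro means in $n$. The numbers $\lambda^\alpha$ are distinct, so dominated convergence gives $c_{\alpha_0}\zeta(z)^{\alpha_0}=0$. This is a contradiction.
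\end{proof}

In the next proof, the perturbation of the eigenvalues is a version of Franks' lemma \cite{franks}, and the passage from smooth to analytic perturbations follows Broer and Tangerman \cite{bt}.

\begin{thm}
\label{th:generic}
Let $(A,B)$ be controllable. For $f$ in a residual subset of the Gaussian RKHS, every hyperbolic periodic orbit of Eq.~\ref{eq:plant} that has a transverse homoclinic orbit is nondegenerate. For these $f$, every attracting set that contains such a periodic orbit is a nondegenerate chaotic attractor.
\end{thm}
\begin{proof}
Fix a hyperbolic periodic orbit with a transverse homoclinic orbit. Both persist for $f$ in an open set $\mathcal{U}\subseteq H_X$. Denote the continuations of the orbit, the fixed point, the return map and a homoclinic point by $\Gamma_f$, $p_f$, $\Pi_f$ and $z_f$. It suffices to prove that $\Gamma_f$ is nondegenerate for a residual set of $f\in\mathcal{U}$. Indeed, the triples formed by $f$, a point of such a periodic orbit and its least period lie in the separable metric space $H_X\times\Rd\times\mathbb{R}$. Near each triple, all the others lie on its continuation, so countably many continuations account for all of them. Let $K$ contain the orbits under consideration in its interior.

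\emph{Step 1: controllability along an orbit.} Let $M(t)$ be the fundamental matrix of $A+B\nabla f(x(t))^T$ along any orbit, with $M(0)=I$. We claim that the vectors $M(t)^{-1}B$, for $t$ in any open interval, span $\Rd$. Suppose that $\psi(t)^T=\psi_0^TM(t)^{-1}$ annihilates $B$ on the interval. Then $\dot\psi^T=-\psi^TA$ there. Repeated differentiation gives $\psi^TA^iB=0$ for all $i$, so $\psi_0=0$.

\emph{Step 2: the eigenvalues.} Let $T$ be the least period of $\Gamma_f$, let $x(0)=p_f$, and let $g$ be a smooth function that vanishes on $\Gamma_f$. The orbit remains periodic for $f+sg$, and the derivative of its monodromy matrix at $s=0$ is
\begin{equation*}
M(T)\int_0^TM(t)^{-1}B\;\nabla g(x(t))^TM(t)\,dt.
\end{equation*}
The row vector $\nabla g(x(t))^TM(t)$ can be any smooth function, compactly supported in $(0,T)$, that annihilates $F(p_f)$. By Step 1, the integral can be any matrix that annihilates $F(p_f)$. The monodromy matrix induces $D\Pi_f(p_f)$ on the quotient by $F(p_f)$. Thus the $C^1$ map $f\mapsto D\Pi_f(p_f)$, defined on an open subset of $C^3(K)$, has a surjective derivative. The derivative remains surjective on the dense subspace $H_X$, so the map is open on $\mathcal{U}$.

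The matrices whose eigenvalues, in some order, satisfy a given nontrivial multiplicative relation lie in a proper algebraic set. There are countably many relations. Hence the stable eigenvalues are independent for a residual set of $f\in\mathcal{U}$. In particular, they are nonresonant on a dense set $\mathcal{U}'\subseteq\mathcal{U}$. This set is open, since locally only finitely many resonances are possible.

\emph{Step 3: the homoclinic point.} Fix $f\in\mathcal{U}'$ and $i$, and choose $m$ with $\max_l|\lambda_l|^{m+1}<\min_l|\lambda_l|$. Nonresonance determines the Taylor polynomial $\pi_i$ of degree $m$ of $\zeta_i$ from the $m$-jet of $\Pi_f|_{W^s}$, up to a factor that we fix by normalizing a nonzero linear coefficient. Then
\begin{equation*}
\zeta_i(z_f)=\lim_{n\to\infty}\lambda_i^{-n}\,\pi_i(\Pi_f^nz_f).
\end{equation*}
The function $\pi_i\circ\Pi_f-\lambda_i\pi_i$ vanishes to order $m+1$ at $p_f$. The convergence is therefore geometric, and it is uniform on a small ball about $f$ in $C^{m+2}(K)$. Denote the limit by $\Lambda(f)$. It is a continuous function on this ball. Along a segment in the ball whose endpoints belong to $H_X$, it is analytic, because local invariant manifolds, transverse intersections and Poincar\'e coordinates depend analytically on parameters.

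Suppose that $\Lambda(f)=0$. The set $\mathcal{S}=\bigcup_{t\geq0}\phi^t(\overline{W^s})$ is compact and forward invariant, and its forward images shrink to $\Gamma_f$. So the homoclinic orbit has a point outside $\mathcal{S}$, and this point precedes $z_f$. Let $g$ be smooth and supported in a small ball about that point, disjoint from $\mathcal{S}$. Adding $g$ to $f$ does not change $W^s$, $\zeta_i$ or the distant past of the homoclinic orbit.

Start the orbit at a point $x(0)$ in that distant past, and let $x(t_1)=z_f$. The first variation of $x(t_1)$ is
\begin{equation*}
M(t_1)\int_0^{t_1}M(t)^{-1}B\,g(x(t))\,dt,
\end{equation*}
which can be any vector by Step 1. By the inverse function theorem, a small $g$ moves $x(t_1)$ to any prescribed nearby point of $W^s$. That point is then $z_{f+g}$. The function $\zeta_i$ vanishes on no open subset of $W^s$, so we can arrange that $\Lambda(f+g)\neq0$. By density and continuity, $\Lambda(f+g_1)\neq0$ for some $g_1\in H_X$ that is small in $C^{m+2}(K)$. The analytic function $s\mapsto\Lambda(f+sg_1)$ is not identically zero on $[0,1]$, so it is nonzero for all small $s>0$.

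It follows that the condition $\zeta_i(z_f)\neq0$ for all $i$ is open and dense in $\mathcal{U}'$, in the topology of $H_X$. Step 2 and Lemma~\ref{lm:criterion} complete the proof.
\end{proof}

\section{Examples}
\label{sec:examples}
\subsection{Closed Orbits and Analytic Manifolds}
The data in the numerical example of \cite{gpk} lie on a closed orbit of an analytic system. More generally, let $\Omega$ be a compact real analytic submanifold of dimension $1\leq k<d$. A standard counting argument (compare \cite{cp}) shows that no inequality
\begin{equation}
\label{eq:holder}
\|u\|_{C(K)}\leq C\|u\|_{C(\Omega)}^\theta\|u\|_{H_X}^{1-\theta},\qquad0<\theta\leq1,
\end{equation}
holds on the Gaussian RKHS.

Cover $\Omega$ by the images of the unit cube under finitely many parametrizations that are holomorphic and bounded on the polydisc of radius $2$. Requiring a function to vanish to order $m$ along $\Omega$ at the centers of these charts imposes at most $Cm^k$ linear conditions. With $m=\lfloor c\ell^{d/k}\rfloor$, some real polynomial $q$ of degree at most $\ell$ and with $\|q\|_{C(K)}=1$ satisfies all of them. Eq.~\ref{eq:bw} and the Schwarz lemma give $\|q\|_{C(\Omega)}\leq C^\ell2^{-m}$. Thus $u=\knl_0q$ satisfies
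\begin{equation*}
\|u\|_{C(K)}\geq c,\qquad\|u\|_{C(\Omega)}\leq C^\ell e^{-c\ell^{d/k}},\qquad\|u\|_{H_X}\leq C^\ell\ell^{\ell/2}.
\end{equation*}
Since $d/k>1$, Eq.~\ref{eq:holder} fails as $\ell\to\infty$. On a nondegenerate chaotic attractor, Theorem~\ref{th:gauss}(i) shows that it holds for every $\theta<1$.

\subsection{Three Dimensional Attractors of Large Codimension}
Fix integers $d\geq7$ and $r\geq2$. Let $\mathcal{V}$ be a smooth transitive Anosov vector field on a compact three dimensional manifold, such as a geodesic flow in negative curvature. By Takens' theorem on derivative coordinates \cite{takens}, after a small perturbation of $\mathcal{V}$ there is a smooth function $y$ for which $\iota=(y,\mathcal{V}y,\dots,\mathcal{V}^{d-1}y)$ is an embedding. Rescale time so that tangent vectors grow by at most $Ce^{|t|}$, and let $\Omega_0$ be the image of $\iota$.

Let $A$ be the companion matrix of $(\lambda+r+2)^d$, with ones on the superdiagonal, and let $B=(0,\dots,0,1)^T$. Then $A$ is Hurwitz and $(A,B)$ is controllable. The vector $\mathcal{V}\iota-A\iota$ is a multiple of $B$, so $\mathcal{V}\iota=A\iota+Bf_0(\iota)$ for a smooth function $f_0$ on $\Omega_0$.

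Choose an inner product with $(Ax,x)_*\leq-(r+1)|x|_*^2$, and let $\pi$ be the corresponding nearest point projection onto $\Omega_0$. Extend $f_0$ smoothly so that $f_0=f_0\circ\pi$ near $\Omega_0$. The vector $A\pi(x)+Bf_0(\pi(x))$ is tangent to $\Omega_0$. Along the solutions of Eq.~\ref{eq:plant} with $f=f_0$, the normal displacement $w=x-\pi(x)$ therefore satisfies
\begin{equation*}
\tfrac12\tfrac{d}{dt}|w|_*^2=(w,Aw)_*\leq-(r+1)|w|_*^2.
\end{equation*}
Hence $\Omega_0$ is attracting and $r$-normally hyperbolic. By \cite[Theorem 4.1]{hps} and the structural stability of Anosov flows, every smooth $f$ that is $C^r$ close to $f_0$ near $\Omega_0$ has an attracting, three dimensional $C^r$ submanifold $\Omega$ on which the flow is transitive and Anosov. The periodic orbits in $\Omega$ are hyperbolic in $\Rd$ and have transverse homoclinic orbits.

These functions include a nonempty open subset of $H_X$. By Theorem~\ref{th:generic}, $\Omega$ is nondegenerate for a generic $f$ in that subset. Theorem~\ref{th:gauss} then shows that samples from a manifold of dimension three determine $f$ stably on every ball in $\Rd$. By the first example, this manifold is not analytic, although $r$ can be as large as we wish.

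\section{Conclusions}
For a real analytic system, data on a nondegenerate chaotic attractor control an analytic function on every compact subset of the state space, whatever the codimension of the attractor. With the Gaussian kernel, the resulting H\"older exponent is arbitrarily close to one. Interpolants, and RKHS embedded estimates whose trajectories meet a filling condition, therefore have rates of convergence far from the data. For controllable systems and generic $f$, a transverse homoclinic orbit in an attracting set is enough for nondegeneracy. The constants and the exponent $\beta$ come from a compactness argument, so they are not explicit and may be very large. Effective bounds for them, and the question of whether nondegeneracy is also necessary for a chaotic attractor to satisfy Eq.~\ref{eq:np}, are not settled here.

\end{document}
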